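# Curvature Beyond Greedy: The Optimal Query–Approximation Trade-off for Arbitrary Submodular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Submodular objectives that include costs can be negative, and in general they admit no efficient constant-factor approximation. Chen and Kuhnle recently extended *curvature* to such functions and showed that greedy with pruning attains the ratio $(1-e^{-c})/c$ at curvature $c\ge1$. We ask how much of this $1/c$ loss can be bought back with more oracle queries, and we determine the answer up to absolute constants. For every $c\ge1$ and every integer $t\ge7$, the best ratio attainable with $O(n^t)$ value queries is
$$\Theta\Big(\min\Big\{1,\ \frac{t^2}{c},\ \sqrt{\frac tc}\Big\}\Big).$$
The ratio grows quadratically in the exponent until $t=c^{1/3}$, then as a square root, and it becomes a constant at $t=\Theta(c)$. The algorithm is deterministic, handles any matroid constraint, and does not need to know $c$. The lower bound holds for randomized algorithms, even without a constraint. Both rest on reading curvature as a gap condition: no set can be barely profitable.

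## 1 Introduction

**Submodular objectives with costs.** Many selection problems maximize a benefit with diminishing returns minus a cost [12]. The objective is submodular, but it can be negative, and this changes its approximability. For non-negative functions under a matroid constraint, the best known ratio has recently risen from $0.401$ [2] to $2\sqrt3-3-\varepsilon$ [1], and the optimal constant has now been characterized [4]. Without non-negativity the problem contains maximum independent set, through $f(S)=|S|-|E(S)|$.

**What curvature guarantees.** Conforti and Cornuéjols [6] introduced curvature $c\in[0,1]$ for monotone functions. Sviridenko, Vondrák and Ward [16] showed that the optimal ratio in that setting is $1-c/e$. Chen and Kuhnle [5] extended the definition to every submodular function, so that $c$ ranges over $[0,\infty)$. They proved that greedy with pruning achieves $(1-e^{-c})/c$ for $c\ge1$ under a cardinality constraint, and they gave a fractional counterpart for more general constraints.

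**When curvature is large.** For large $c$ this guarantee is about $1/c$, and we know of no better published bound for functions of arbitrary sign. The classical way to improve on greedy is to enumerate $t$ elements of the optimum first, at a cost of $n^t$ [15]. But the optimum may have far more than $t$ elements, so it is not clear that enumeration helps. We therefore ask: *what is the exchange rate between queries and approximation at curvature $c$?*

**Contributions.** We show that the rate is given by
$$\rho(c,t)=\min\{1,\ t^2/c,\ \sqrt{t/c}\}.$$
Table 1 summarizes the regimes.

| Budget of $O(n^t)$ queries, $t\ge7$ | Optimal ratio |
|---|---|
| $t$ an absolute constant | $\Theta(1/c)$ |
| $t\le c^{1/3}$ | $\Theta(t^2/c)$ |
| $c^{1/3}\le t\le c$ | $\Theta(\sqrt{t/c})$ |
| $t\ge c$ | $\Theta(1)$ |

*Table 1: The trade-off at curvature $c$. The algorithmic half of the first row is due to [5] for cardinality constraints.*

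- **Curvature as a profit gap.** The ground set of any function of curvature $c$ splits into four parts. On two of them the function is nearly monotone. On the other two it is a monotone benefit minus a linear price, and every set with positive profit earns at least a $1/(2c)$ fraction of its price (Lemma 1).

- **An algorithm for every budget.** Under any matroid constraint, a deterministic algorithm with $O(n^{t+5}\log n)$ queries achieves the ratio $\Omega(\rho(c,t))$ (Theorem 1).

- **Matching lower bounds.** No randomized algorithm with $o(n^{t+1})$ queries achieves a ratio above $48\rho(c,t)$ (Theorem 2). Thus greedy with pruning has the optimal order for a fixed polynomial budget. This also settles, up to constant factors, the question of value-oracle lower bounds raised in [5].

- **Global versus trajectory curvature.** Chen and Kuhnle also measure curvature along the greedy trajectory alone. For that parameter, no polynomial budget improves the order $1/c$ (Proposition 1). The trade-off therefore depends on the global parameter.

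## 2 Curvature and Local Search

Let $f:2^N\to\mathbb R$ be submodular with $f(\emptyset)=0$, and let $n=|N|$. We maximize $f$ over the independent sets $\mathcal I$ of a matroid and write $\mathrm{OPT}$ for the optimum. Both $f$ and $\mathcal I$ are given by oracles. Put $\Delta(X\mid S)=f(S\cup X)-f(S)$. For disjoint $X$ and $S$, submodularity gives
$$\Delta(X\mid S)\le\sum_{e\in X}\Delta(e\mid S),\qquad f(S\cup X)\le f(S)+f(X).\tag{1}$$

A set $S$ is *positive* if $f(S)>0$. It is *pruned* if $\Delta(e\mid S-e)>0$ for every $e\in S$. By submodularity, subsets of a pruned set are pruned, and $f$ is strictly increasing on them. An inclusion-minimal optimal solution is pruned.

We discard every element with $\{e\}\notin\mathcal I$ or $f(e)\le0$. This preserves $\mathrm{OPT}$ and cannot increase the curvature defined below. If nothing remains, the empty set is optimal. Otherwise set
$$M=\max_e f(e),\qquad \eta=\frac M{2n}.$$

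### 2.1 Curvature: Definition and the Profit Gap

**Definition 1 (Curvature [5]).** The curvature $c_f$ is the least $c$ such that
$$\Delta(Y\mid X)\ge(1-c)f(Y)\quad\text{for all disjoint }X,Y\text{ with }f(Y)>0.\tag{2}$$

Throughout this section, $c\ge\max\{1,c_f\}$. The algorithm uses (2) through the following notion, in which $p(Y)=\sum_{e\in Y}p(e)$.

**Definition 2 (Profit gap).** A set $W\subseteq N$ with prices $p:W\to(0,\infty)$ is *$\gamma$-gapped* if

- **(G1)** $\Delta(e\mid S)\ge-p(e)$ for all $e\in W$ and $S\subseteq W-e$;
- **(G2)** $p(Y)\le\gamma f(Y)$ for every positive $Y\subseteq W$.

Condition (G1) says that $f+p$ is monotone on $W$. Condition (G2) says that the profit $f(Y)$ never lies strictly between $0$ and $p(Y)/\gamma$.

The usual prices $-\Delta(e\mid N-e)$ do not give (G2) with $\gamma=O(c)$. For example, the cut function of a single hyperedge has curvature $2$, yet a set of $n-1$ vertices has value $1$ and price $n-1$. We instead price each element against the opposite side of a locally optimal bipartition. Call a partition $(R_1,R_2)$ of $N$ *stable* if moving any one element across raises $f(R_1)+f(R_2)$ by at most $\eta$.

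**Lemma 1 (Decomposition).** *Let $(R_1,R_2)$ be stable. For $e\in R_i$ put $p(e)=-2\Delta(e\mid R_{3-i})$, and define*
$$W_i=\{e\in R_i:p(e)\ge2\eta\},\qquad C_i=R_i\setminus W_i.$$
*Then $W_i$ is $2c$-gapped, and $S\mapsto f(S)+2\eta|S|$ is monotone on $C_i$. Moreover, any sequence of moves from $(N,\emptyset)$, each gaining more than $\eta$, has length less than $2cn^2$.*

*Proof.* For $e\in R_i$ and $S\subseteq R_i-e$, submodularity and stability give
$$\Delta(e\mid S)\ge\Delta(e\mid R_i-e)\ge\Delta(e\mid R_{3-i})-\eta=-p(e)/2-\eta.$$
This is at least $-p(e)$ on $W_i$ and at least $-2\eta$ on $C_i$. For positive $Y\subseteq W_i$, (1) and (2) give
$$-p(Y)/2\ge\Delta(Y\mid R_{3-i})\ge-cf(Y),$$
which is (G2).

By (2), every marginal of an element $e$ is at least $(1-c)f(e)$. Hence every partition satisfies
$$f(R_1)+f(R_2)-f(N)=f(R_1)-\Delta(R_1\mid R_2)\le c\sum_{e\in R_1}f(e)\le cnM.$$
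The left side starts at zero, so there are fewer than $cnM/\eta=2cn^2$ moves. ∎

### 2.2 Positive Sets Survive Insertions

For non-negative functions, the analysis of local search uses that the optimum, united with the algorithm's sets, has non-negative value. The profit gap supplies a substitute: this union becomes positive after a few elements of the optimum are deleted. We bound the *number* of deletions, because enumeration can pay for any set of few elements.

**Lemma 2 (One insertion).** *Let $W$ be $\gamma$-gapped, let $Y\subseteq W$ be positive, and let $u\in W\setminus Y$. For every positive $K\subseteq Y+u$ there is a positive $Y'$ with $K\subseteq Y'\subseteq Y+u$ and*
$$|(Y+u)\setminus Y'|\le\frac{\gamma\,p(u)}{\min\{p(Y),p(Y')\}}.$$

*Proof.* Let $Y'$ be an inclusion-maximal positive set between $K$ and $Y+u$. Put $D=(Y+u)\setminus Y'$, which we may assume is nonempty. Maximality gives $\Delta(e\mid Y')\le-f(Y')$ for every $e\in D$. By (G1) and (1),
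$$f(Y)-p(u)\le f(Y+u)\le(1-|D|)f(Y').$$
Therefore, by (G2),
$$p(u)\ge f(Y)+(|D|-1)f(Y')\ge|D|\min\{p(Y),p(Y')\}/\gamma.\qquad∎$$

**Lemma 3 (Many insertions).** *Let $W$ be $\gamma$-gapped, and let $O\subseteq W$ be positive with $|O|>m\ge t\ge1$. List $O$ by non-increasing price. Let $T$ consist of its first $t$ elements and $B$ of its first $m$, and put $L=p(O\setminus B)$.*

*Let $U\subseteq W\setminus T$ consist of elements of price at most $\min_{e\in T}p(e)$. Suppose that $U$ has an ordering $u_1,u_2,\dots$ in which every set $T\cup\{u_1,\dots,u_i\}$ is positive, and that*
$$\frac{\gamma\,p(U)}L+\frac\gamma t\le m.\tag{3}$$
*Then some positive $Y$ satisfies $T\cup U\subseteq Y\subseteq O\cup U$ and $|O\setminus Y|\le m$.*

*Proof.* Put $Y_0=O$. If $u_i\in Y_{i-1}$, let $Y_i=Y_{i-1}$. Otherwise obtain $Y_i$ by applying Lemma 2 to $Y_{i-1}$, $u_i$ and $K=T\cup\{u_1,\dots,u_i\}$. Let $\delta_i$ be the number of elements deleted in step $i$. Every $Y_i$ contains $T$, so
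$$\delta_i\le\gamma p(u_i)/p(T)\le\gamma/t.$$

Suppose that $\delta_1+\dots+\delta_i>m$ for some $i$, and take the least such $i$. Each $Y_j$ with $j<i$ misses at most $m$ elements of $O$, so $p(Y_j)\ge L$. Lemma 2 then gives $\delta_j\le\gamma p(u_j)/L$ for $1\le j<i$. Thus
$$\delta_1+\dots+\delta_i\le\gamma p(U)/L+\gamma/t\le m,$$
a contradiction. The last set of the sequence is the required $Y$. ∎

The two terms of (3) produce the two regimes of the trade-off. The first is the gradual loss over many insertions. The second is the largest loss in a single insertion, which is limited by keeping the $t$ most expensive elements.

### 2.3 Twin Local Search with Pruning

We now construct a set $U$ to which Lemma 3 applies. Fix a gapped set $W$, an independent $T\subseteq W$ of size $t$, and a multiplier $\lambda>0$. Put
$$W_T=\{e\in W\setminus T:\ p(e)\le\min_{x\in T}p(x)\},\qquad h(S)=\Delta(S\mid T).$$
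A *state* is a pair of disjoint sets $S_1,S_2\subseteq W_T$ whose union $U$ satisfies $T\cup U\in\mathcal I$. Its potential is
$$\Psi(S_1,S_2)=h(S_1)+h(S_2)+h(U)-\lambda p(U).$$

The procedure $\mathrm{Twin}(W,T,\lambda)$ starts at $(\emptyset,\emptyset)$ and makes the following moves until neither applies.

- *Prune:* delete an element of $U$, if this does not decrease $\Psi$.
- *Exchange:* insert an element of $W_T\setminus U$ into $S_1$ or $S_2$ and delete at most one element of $U$, if the result is a state and $\Psi$ rises by more than $\eta$.

Since $0\le\Psi\le2nM$ throughout, there are at most $4n^2$ exchanges and at most as many prunings. The procedure therefore uses $O(n^4)$ queries.

We need the following exchange property [14, Theorem 1]. If $U$ and $X$ are disjoint independent sets of a matroid, there is a map $\pi:X\to U\cup\{\bot\}$ that uses each element of $U$ at most once and makes $U-\pi(x)+x$ independent for every $x\in X$. Here $U-\bot=U$.

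**Lemma 4 (Local optima).** *Suppose $f(T)>0$. Let $(S_1,S_2)$ be the final state, and let $v$ be an upper bound on $M$, $f(T\cup S_1)$, $f(T\cup S_2)$ and $f(T\cup U)$. Then:*

- *(a) $\lambda p(U)\le3v$, and $h$ is monotone on the subsets of each $S_j$.*
- *(b) $U$ has an ordering in which every prefix, together with $T$, is positive.*
- *(c) Every $X\subseteq W_T\setminus U$ with $T\cup X\in\mathcal I$ satisfies*
$$f(T\cup X)+3f(T\cup U\cup X)\le11v+2\lambda p(X).$$

*Proof.* Deleting $e\in S_j$ lowers $\Psi$ by
$$\mu(e)=\Delta(e\mid T\cup S_j-e)+\Delta(e\mid T\cup U-e)-\lambda p(e)>0.$$
If the final state is rebuilt from $(\emptyset,\emptyset)$ in any order, then by submodularity inserting $e$ raises $\Psi$ by at least $\mu(e)$. Hence
$$0\le\sum_{e\in U}\mu(e)\le\Psi(S_1,S_2)\le3v-\lambda p(U).\tag{4}$$

(a) The price bound follows from (4). The second term of $\mu(e)$ is at most the first, so the first is positive. Submodularity now gives monotonicity on $S_j$.

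(b) By symmetry assume $h(S_1)\ge h(S_2)$, and list $S_1$ before $S_2$. Prefixes inside $S_1$ have $h\ge0$ by (a). For $Z\subseteq S_2$, the rebuilding argument gives $\Psi(S_1,Z)\ge\Psi(S_1,\emptyset)$. Therefore
$$h(S_1\cup Z)\ge h(S_1)-h(Z)\ge h(S_1)-h(S_2)\ge0.$$
So every prefix together with $T$ has value at least $f(T)>0$.

(c) Apply the exchange property in the matroid contracted by $T$, and put $\mu(\bot)=0$. No exchange move applies, so submodularity gives, for $x\in X$ and $j\in\{1,2\}$,
$$\Delta(x\mid T\cup S_j)+\Delta(x\mid T\cup U)\le\lambda p(x)+\mu(\pi(x))+\eta.$$
Sum over $x$ and $j$, using (1), (4) and $2n\eta=M\le v$:
$$\Delta(X\mid T\cup S_1)+\Delta(X\mid T\cup S_2)+2\Delta(X\mid T\cup U)\le7v+2\lambda p(X).$$
It follows that
$$f(T\cup S_1\cup X)+f(T\cup S_2\cup X)+2f(T\cup U\cup X)\le11v+2\lambda p(X).$$
Since $S_1$ and $S_2$ are disjoint, the first two terms sum to at least $f(T\cup U\cup X)+f(T\cup X)$. ∎

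The full algorithm tries every choice of $T$ and a geometric grid of multipliers.

> **Algorithm 1** (integer parameter $t\ge1$). Return the recorded set of largest value.
>
> 1. Record every independent set of size at most $t$.
> 2. Starting from $(N,\emptyset)$, make moves that gain more than $\eta$ until the partition is stable. If $2n^4$ moves are made, skip the remaining steps. Otherwise form $p$, $W_i$ and $C_i$ as in Lemma 1.
> 3. For $i=1,2$, record the output of the standard matroid greedy algorithm on $C_i$ with objective $f(S)+2\eta|S|$.
> 4. For each $W\in\{W_1,W_2\}$, each independent $T\subseteq W$ of size $t$, and each $\lambda=2^jM/(np(z))$ with $z\in W$ and $0\le j\le\lceil3\log_2n\rceil$, run $\mathrm{Twin}(W,T,\lambda)$. Record $T\cup S_1$, $T\cup S_2$ and $T\cup U$.

**Theorem 1 (Guarantee for every budget).** *Algorithm 1 makes $O(n^{t+5}\log n)$ value and independence queries. For every $c\ge\max\{1,c_f\}$, it returns an independent set whose value $v$ satisfies*
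$$\mathrm{OPT}\le\Big(52+45\sqrt{\frac ct}+36\,\frac c{t^2}\Big)v.$$
*In particular, its ratio is at least $\rho(c,t)/133$.*

*Proof.* Step 4 dominates the query count, with $O(n^{t+1}\log n)$ runs of $O(n^4)$ queries each. For the guarantee, put
$$\kappa=\big\lceil\sqrt{6c/t}+2c/t^2\big\rceil,\qquad m=\kappa t.$$
We have $M\le v\le nM$. By Step 1 and (1),
$$f(S)\le\kappa v\quad\text{for every }S\in\mathcal I\text{ with }|S|\le m.\tag{5}$$

We prove that $\mathrm{OPT}\le(18\kappa+34)v$, which implies the theorem. If $n\le m$, this follows from (5). That case includes the early exit in Step 2, since Lemma 1 then gives $c>n^2$ and so $m\ge\sqrt{6ct}>n$. Assume from now on that $m<n$, and let $O^*$ be a pruned optimal solution.

*The nearly monotone parts.* Greedy is a $1/2$-approximation for normalized monotone submodular functions under a matroid constraint [10]. Hence
$$f(O^*\cap C_i)\le2(v+2\eta n)\le4v.$$

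*The gapped parts.* Fix $W\in\{W_1,W_2\}$ and put $O=O^*\cap W$. We claim that $f(O)\le(9\kappa+13)v$. By (5), we may assume $|O|>m$. Define $T$, $B$ and $L$ as in Lemma 3. Both $O$ and $T$ are positive, because $O^*$ is pruned.

Let $z$ be the most expensive element of $O\setminus B$. Since $p(z)\le L\le np(z)$ and $1\le\kappa\le n$,
$$\frac M{np(z)}\le\frac{\kappa v}L\le\frac{n^2M}{p(z)}.$$
So Step 4 makes a run with this $T$ and a multiplier satisfying $\kappa v\le\lambda L\le2\kappa v$. For that run, Lemma 4(a) gives $p(U)/L\le3/\kappa$. With $\gamma=2c$,
$$\frac{\gamma p(U)}L+\frac\gamma t\le\frac{6c}\kappa+\frac{2c}t\le\sqrt{6ct}+\frac{2c}t\le m.$$
By Lemma 4(b), all hypotheses of Lemma 3 hold. Let $Y$ be the positive set it provides, and put $X=Y\setminus(B\cup U)$.

We have $X\subseteq O\setminus B$. Therefore $X\subseteq W_T\setminus U$, $T\cup X\in\mathcal I$ and $p(X)\le L$. The set $Y$ is the disjoint union of $T\cup U\cup X$ and a subset of $B$. By (1) and (5),
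$$f(T\cup U\cup X)\ge f(Y)-\kappa v>-\kappa v.$$
Lemma 4(c) now yields
$$f(T\cup X)\le11v+4\kappa v+3\kappa v.$$

The rest of $O$ is the disjoint union of four sets:
$$B\setminus T,\qquad (O\setminus B)\setminus Y,\qquad Z_1=(O\setminus B)\cap S_1,\qquad Z_2=(O\setminus B)\cap S_2.$$
The first two have at most $m$ elements each, so each has value at most $\kappa v$. For the last two, the fact that $O$ is pruned and Lemma 4(a) give
$$f(Z_j)\le f(T\cup Z_j)\le f(T\cup S_j)\le v.$$
Adding these bounds by (1) proves the claim.

Finally, summing over $C_1,C_2,W_1,W_2$ gives $\mathrm{OPT}\le8v+2(9\kappa+13)v=(18\kappa+34)v$. ∎

## 3 Matching Lower Bounds: Hiding a Profitable Set

Both terms that depend on $c$ in Theorem 1 are necessary. Each has its own hard instance.

**Theorem 2 (Query lower bound).** *Let $c\ge1$, let $t\ge1$ be an integer, and let $n\ge2c+2$. For every randomized algorithm that makes at most $q$ value queries, there is a submodular $f$ on $n$ elements with $f(\emptyset)=0$, all singleton values $1$, and $c_f\le c$, on which the output $S$ satisfies*
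$$\frac{\mathbb E f(S)}{\mathrm{OPT}}\le\min\Big\{\frac{14t^2}c,\ 48\sqrt{\frac tc}\Big\}+(q+1)\Big(\frac{2c^2}n\Big)^{t+1}.$$
*This holds without a constraint, and under a cardinality constraint $k$ for any $k\ge c$.*

We prove the two bounds in Sections 3.2 and 3.3. A bound that is at least $1$ holds trivially, with $f(S)=|S|$.

### 3.1 The Hidden Penalty

Fix integers $r\ge2t$ and $n\ge2r+2$, and a hidden set $H\subseteq N$ of size $r$. For $S\subseteq N$ write
$$a=|S\cap H|,\qquad b=|S\setminus H|,\qquad s=a+b,\qquad d=a-b.$$
With $x_+=\max\{x,0\}$, define
$$Q(x)=\sum_{j=t}^{2r}(x-j)_+,\qquad \Pi(S)=Q(s)-Q(d).$$
The penalty $\Pi$ is non-negative, and it vanishes on singletons and on subsets of $H$. We say that $S$ *reveals* $H$ if $d>t$. On every other set, $\Pi(S)=Q(|S|)$.

**Lemma 5 (Properties of the penalty).**

- *(a) $\Pi$ is supermodular, and every marginal is at most $\Pi(N)-\Pi(N-e)=2r-t+1$.*
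- *(b) If $d\ge t$, then $\Pi(S)=b(2a-2t+1)$.*
- *(c) On nonempty sets, $\Pi(S)/|S|$ does not decrease when an element is added.*

**Proof idea.** Whenever $d$ lies in the range where $Q$ bends, so does $s$. The convexity of $Q(s)$ then cancels the concavity of $-Q(d)$. The full calculation is in Appendix B.

**Lemma 6 (Hiding).** *Let $f_H(S)=\phi(|S|,\Pi(S))$ for a fixed function $\phi$. Suppose that $f_H(H)\ge V>0$, and that $\phi(s,Q(s))\le w$ for all $s$, where $w\ge0$. Then every algorithm with at most $q$ queries has, for some $H$, expected ratio at most*
$$w/V+(q+1)(2r^2/n)^{t+1}.$$
*This holds without a constraint, and under any cardinality constraint $k\ge r$.*

*Proof.* Choose $H$ uniformly at random. A revealing set has fewer than $2r$ elements, at least $t+1$ of them in $H$. So a fixed set reveals $H$ with probability at most
$$\binom{2r}{t+1}(r/n)^{t+1}\le(2r^2/n)^{t+1}.$$

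Fix the algorithm's random bits and simulate it for up to $q$ queries, answering each query $S$ by $\phi(|S|,Q(|S|))$. The queries and the output form at most $q+1$ sets that do not depend on $H$. If none of them reveals $H$, the run on $f_H$ coincides with the simulation, and the output has value at most $w$. Otherwise the ratio is at most $1$. Averaging over $H$ and the random bits proves the lemma. ∎

### 3.2 Small Budgets: the Bound $t^2/c$

Here integrality supplies the profit gap. Assume $14t^2/c<1$ and put $r=\lfloor c/(7t)\rfloor$. Then $2t\le r\le c$ and $r\ge c/(14t)$. Let
$$f(S)=|S|-\Pi(S).$$
This function is submodular and integer-valued, and its marginals are at least $-2r$.

We claim that every positive set $Y$ has $f(Y)\ge|Y|/(3t)$. If $b=0$, then $f(Y)=|Y|$. If $b\ge1$, it suffices to show $s<3t$, since $f(Y)\ge1$.

- If $d\ge t$, Lemma 5(b) gives $0<f(Y)=a-2b(a-t)\le2t-a$. So $a<2t$ and $b\le a-t<t$.
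- If $d<t$, then $0<f(Y)=s-Q(s)\le s-(s-t)-(s-2t)=3t-s$.

Consequently $\Delta(Y\mid X)\ge-2r|Y|\ge-6rt\,f(Y)$ for every $X$ disjoint from $Y$. Thus $c_f\le1+6rt\le c$.

Also $f(H)=r$, and $s-Q(s)\le t$ for all $s$. Lemma 6 applies with $w/V=t/r\le14t^2/c$, which proves the first bound of Theorem 2.

### 3.3 Large Budgets: the Bound $\sqrt{t/c}$

For larger $t$, we divide the penalty by $t$ to make the negative marginals smaller. This destroys integrality, and sets of tiny positive value can make the curvature large. The next lemma removes those values while preserving submodularity.

**Lemma 7 (Opening a gap).** *Let $f_0$ be submodular with $f_0(\emptyset)=0$, and let $\theta>0$. For nonempty $S$ put $y(S)=f_0(S)/|S|$. Suppose that $y\ge\theta$ on singletons, that adding an element never increases $y$, and that adding an element to a positive set decreases $y$ by at least $\theta$. Then the function*
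$$f(S)=\begin{cases}f_0(S),&f_0(S)\ge\theta|S|/3,\\[2pt] 2\min\{f_0(S),0\},&\text{otherwise}\end{cases}$$
*is submodular.*

**Proof idea.** Doubling the negative values adds slack to the submodular inequalities that cross the zero level. Because $y$ falls at a definite rate, this slack pays for rounding the small positive values down to zero. The case analysis is in Appendix B.

Assume $48\sqrt{t/c}<1$ and put $r=\lfloor\sqrt{ct}/6\rfloor$. Then $2t\le r\le c$ and $r\ge\sqrt{ct}/12$. Define
$$J(s)=\sum_{j=1}^{2r}(s-j)_+,\qquad f_0(S)=s-\frac{J(s)}r-\frac{\Pi(S)}t.$$
The function $f_0$ is submodular and equals $1$ on singletons.

The quotient $J(s)/(rs)$ is non-decreasing in $s$, and it equals $(s-1)/(2r)$ for $1\le s\le2r+1$. So $f_0$ is positive only on sets of size at most $2r$. Together with Lemma 5(c), this verifies the hypotheses of Lemma 7 with $\theta=1/(2r)$. Let $f$ be the resulting submodular function. Every set with $f(Y)>0$ has $f(Y)\ge|Y|/(6r)$.

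Both $N$ and $N-e$ have more than $2r$ elements, so $f=2f_0$ on them. Every marginal of $f$ is therefore at least
$$f(N)-f(N-e)=2\Big(1-2-\frac{2r-t+1}t\Big)=-\frac{4r+2}t\ge-\frac{5r}t.$$
For positive $Y$ and any disjoint $X$, we obtain $\Delta(Y\mid X)\ge-(30r^2/t)f(Y)$. Thus $c_f\le1+30r^2/t\le31r^2/t\le c$.

Finally, $f(H)=(r+1)/2$ and $f\le\max\{f_0,0\}$. Keeping only the terms $j=t,\dots,2t-1$ of $Q$ shows that $s-Q(s)/t\le2t$ for all $s$. Lemma 6 applies with $w=2t$ and $V=r/2$, and $4t/r\le48\sqrt{t/c}$. This completes the proof of Theorem 2. ∎

## 4 Consequences

### 4.1 The Trade-off

**Corollary 1.** *For $c\ge1$ and integer $t\ge7$, the best ratio attainable with $O(n^t)$ value queries on functions of curvature at most $c$ is $\Theta(\rho(c,t))$, with absolute implied constants. This holds for deterministic and for randomized algorithms, and for the unconstrained, cardinality and matroid problems. The constant in $O(n^t)$ may depend arbitrarily on $c$ and $t$.*

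*Proof.* Run Algorithm 1 with parameter $t-6\ge t/7$, and note that $\rho(c,t-6)\ge\rho(c,t)/49$. Conversely, let $n\to\infty$ in Theorem 2. ∎

Equivalently, for a target ratio $\alpha\le1/133$, the least integer exponent $t\ge1$ that suffices is
$$\Theta\big(1+\sqrt{c\alpha}+c\alpha^2\big).$$
For instance, the ratio $c^{-2/3}$ costs $n^{\Theta(c^{1/6})}$ queries, and a fixed ratio $\alpha\le1/133$ costs $n^{\Theta(c)}$. No algorithm with $g(c)\,n^{O(1)}$ queries improves the order $1/c$, whatever the function $g$.

### 4.2 Trajectory Curvature

The guarantee of [5] also holds for the *greedy curvature* $c_g\le c_f$. This parameter requires (2) only for $X=O^*$ and $Y=A_i\setminus O^*$, where $O^*$ is optimal and $A_i$ is one of the pruned sets visited by greedy with pruning. Theorem 1 cannot be extended to it.

**Proposition 1 (No trade-off for greedy curvature).** *For any $c\ge8$, no algorithm with polynomially many value queries guarantees a ratio above $16/c$ on all cardinality-constrained instances with $c_g\le c$. The degree of the polynomial may depend on $c$.*

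*Proof.* Suppose the algorithm makes $O(n^t)$ queries. Put $K=\lfloor c/4\rfloor$ and $k=r=Kt$, and let $f(S)=|S|-\Pi(S)/t$.

Every pruned set $Y$ has $f(Y)\ge|Y|/2$. This is clear if $Y\subseteq H$. Otherwise, removing an element outside $H$ lowers $\Pi$ by at least $Q(s)-Q(s-1)$. This must be less than $t$, so $s<2t$. By convexity of $Q$,
$$\Pi(Y)/s\le Q(2t)/(2t)=(t+1)/4\le t/2.$$

The sets $A_i\setminus O^*$ are pruned, and all marginals of $f$ are at least $1-2K$. Hence $c_g\le1+2(2K-1)\le c$. Now apply Lemma 6 with $w=2t$ and $V=r$, and let $n\to\infty$. The ratio is at most $2/K\le16/c$. ∎

## 5 Discussion and Conclusion

Large curvature can be paid for in approximation or in queries, and $\rho(c,t)$ gives the rate between the two. The gain over greedy comes from applying the curvature inequality to sets near the zero level of $f$, which need not lie on any greedy trajectory.

The results determine orders of growth, and we have not optimized the constants. For small $c$, the bound of [5] is better than that of Theorem 1. The improvement appears as $c$ grows: with $t=12$, for example, our approximation factor is at most $52+13\sqrt c+c/4$, against more than $c$ in [5]. The exponent $t+5$ also makes the algorithm impractical as stated.

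Three questions remain: (i) the leading constants in the two regimes; (ii) whether knapsack constraints obey the same trade-off; and (iii) whether the lower bounds have computational counterparts for explicitly represented objectives.

## References

[1] V. Aggarwal and D. Du. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072.

[2] N. Buchbinder and M. Feldman. Constrained submodular maximization via new bounds for DR-submodular functions. *STOC*, 2024.

[3] N. Buchbinder and M. Feldman. Deterministic algorithm and faster algorithm for submodular maximization subject to a matroid constraint. *FOCS*, 2024.

[4] S. Chen, Y. Gao, K. Lin, X. Sun and J. Zhang. The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. arXiv:2612.50790.

[5] Y. Chen and A. Kuhnle. Curvature beyond positivity: Greedy guarantees for arbitrary submodular functions. arXiv:2605.07902.

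[6] M. Conforti and G. Cornuéjols. Submodular set functions, matroids and the greedy algorithm. *Discrete Applied Mathematics* 7, 1984.

[7] W. H. Cunningham. Decomposition of submodular functions. *Combinatorica* 3, 1983.

[8] U. Feige, V. Mirrokni and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM Journal on Computing* 40, 2011.

[9] Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM Journal on Computing* 43, 2014.

[10] M. L. Fisher, G. L. Nemhauser and L. A. Wolsey. An analysis of approximations for maximizing submodular set functions II. *Mathematical Programming Study* 8, 1978.

[11] K. Han, Z. Cao, S. Cui and B. Wu. Deterministic approximation for submodular maximization over a matroid in nearly linear time. *NeurIPS*, 2020.

[12] C. Harshaw, M. Feldman, J. Ward and A. Karbasi. Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications. *ICML*, 2019.

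[13] T. Kathuria and S. Sudarshan. Efficient and provable multi-query optimization. *PODS*, 2017.

[14] J. Lee, V. Mirrokni, V. Nagarajan and M. Sviridenko. Non-monotone submodular maximization under matroid and knapsack constraints. *STOC*, 2009. arXiv:0902.0353.

[15] G. L. Nemhauser and L. A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research* 3, 1978.

[16] M. Sviridenko, J. Vondrák and J. Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. *Mathematics of Operations Research* 42, 2017.

## Appendix A: Additional Related Work

**Queries versus approximation.** The closest precedent for our question is the work of Nemhauser and Wolsey [15]. For monotone functions under a cardinality constraint, they matched partial enumeration followed by greedy with query lower bounds. Lemma 6 is the standard hidden-set argument of [15, 8]. The additional work here is to hide the set while keeping the curvature small.

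**Benefit minus cost.** For $f=g-\ell$ with $g$ monotone and $\ell$ modular, the results of [16, 12] give, up to a small error, value $(1-1/e)g(O^*)-\ell(O^*)$. Kathuria and Sudarshan [13] decompose an arbitrary normalized submodular function in this form. Without constraints, they obtain the ratio $1-\ln(1+x)/x$, where $x=f(O^*)/\ell(O^*)$. At $x\approx1/c$ this is again of order $1/c$. These bounds use only the profit of the optimum, whereas Lemma 3 uses the gap on all positive sets.

**Local search.** Combining two disjoint solutions is due to Lee et al. [14], and Han et al. [11] build two such solutions simultaneously. Filmus and Ward [9] use an auxiliary potential for local search over a matroid. Buchbinder and Feldman [3] use potentials that sum over unions of disjoint sets, and our $\Psi$ is a two-set potential of that kind with a price term. The use of pruning to obtain local monotonicity follows [5]. The quantity $f(R_1)+f(R_2)-f(N)$ in Lemma 1 is the classical connectivity function; see [7].

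## Appendix B: Deferred Proofs

**Proof of Lemma 5.** For integers $x$, put
$$Q'(x)=Q(x+1)-Q(x)=|\{j:t\le j\le\min\{x,2r\}\}|,$$
$$Q''(x)=Q'(x)-Q'(x-1)=\mathbf 1[t\le x\le2r].$$
At a set $S$, the $\Pi$-marginal of an element of $H$ is $Q'(s)-Q'(d)$. The marginal of an element outside $H$ is $Q'(s)+Q'(d-1)$.

(a) We check the second difference for two new elements.

- If one lies in $H$ and one does not, it is $Q''(s+1)+Q''(d)\ge0$.
- If both lie in $H$, it is $Q''(s+1)-Q''(d+1)$. When $Q''(d+1)=1$, we have $b\le a\le r-2$. Then $t\le d+1\le s+1\le2r$, so $Q''(s+1)=1$.
- If neither lies in $H$, it is $Q''(s+1)-Q''(d-1)$. When $Q''(d-1)=1$, we have $b\le a-2$. Then $t\le s+1\le2a-1\le2r$, so $Q''(s+1)=1$.

Thus $\Pi$ is supermodular, and the marginal of $e$ is largest at $N-e$. There $s\ge2r+1$ and $d<0$, so the marginal is $Q'(n-1)=2r-t+1$.

(b) If $d\ge t$, then $s<2r$, so $Q'(x)=x-t+1$ for $d\le x\le s$. Therefore
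$$\Pi(S)=\sum_{x=d}^{s-1}(x-t+1)=b(2a-2t+1).$$

(c) It suffices to show that every marginal at a nonempty set $S$ is at least $\Pi(S)/s$. Every marginal is at least $Q'(s)-Q'(d)$. If $d<t$, this equals $Q'(s)$, which by convexity is at least $Q(s)/s=\Pi(S)/s$. If $d\ge t$, it equals $2b$, which is at least $\Pi(S)/s$ by (b). ∎

**Proof of Lemma 7.** Call a nonempty set *thin* if $0<y(S)<\theta/3$. Let $\tau(S)=f_0(S)$ on thin sets and $\tau(S)=0$ elsewhere. Put $P=\max\{-f_0,0\}$. Then
$$f=f_0-P-\tau.$$
The function $P$ is monotone, because adding an element increases $|S|$ and does not increase $y(S)$.

Take a set $Z$ and distinct elements $e,e'\notin Z$. Put $X=Z+e$, $Y=Z+e'$ and $V=Z+e+e'$. We must show $f(X)+f(Y)\ge f(Z)+f(V)$. Since $f_0$ is submodular and $\tau\ge0$, it suffices to prove
$$\sigma:=P(Z)+P(V)-P(X)-P(Y)\ \ge\ \tau(X)+\tau(Y).\tag{6}$$

If $f_0(X)\le0$ and $f_0(Y)\le0$, the right side of (6) is zero, and
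$$\sigma\ge f_0(X)+f_0(Y)-f_0(Z)-f_0(V)\ge0.$$

Otherwise, name the sets so that $f_0(X)>0$, and so that $X$ is thin if either of $X,Y$ is. Monotonicity of $P$ gives $P(Z)=P(X)=0$ and $\sigma=P(V)-P(Y)\ge0$. This proves (6) unless $X$ is thin.

Suppose then that $X$ is thin, and put $j=|X|=|Y|$. Singletons are not thin, so $j\ge2$. Each of $\tau(X)$ and $\tau(Y)$ is at most $j\theta/3$.

*Case 1: $f_0(Y)>0$.* Here $\sigma=P(V)$. Since $y(V)\le y(X)-\theta<-2\theta/3$, we get $\sigma\ge2j\theta/3$, which proves (6).

*Case 2: $f_0(Y)\le0$.* Here $\tau(Y)=0$. The set $Z$ is nonempty and $y(Z)\ge y(X)>0$, so the hypothesis gives $y(Z)\ge y(X)+\theta$. By submodularity of $f_0$,
$$\sigma\ge f_0(Y)-f_0(V)\ge f_0(Z)-f_0(X)\ge(j-1)\theta-y(X)\ge\Big(j-\frac43\Big)\theta\ge\frac{j\theta}3,$$
where the last step uses $j\ge2$. This proves (6). ∎
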